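# Meta-Learning Priors from Safe Logs: A Near-Optimal Learning Curve for Low-Rank Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Priors for safe Bayesian optimization (BO) can be meta-learned from the logs of earlier runs. However, each log shows its task only on a safe region, and that region depends on the task. We determine how much such data are worth when the tasks are i.i.d. and lie uniformly close to an unknown $r$-dimensional space of functions on $M$ points. From $n$ accurate but arbitrarily censored logs, we learn a kernel of rank $\tilde O(r+r^3M/(\delta^2n))$. With probability $1-\delta$, it is calibrated on the whole region that the log of a new task would contain. Given a Lipschitz bound, sufficiently precise measurements and logs that cover the safely reachable set, the same order of measurements solves the new task safely. The factor $M/n$ is necessary on grids of fixed dimension $d\ge2$, already for $r$ of order $\log M$. For $N$ consecutive tasks with safe paths of length at most $\ell$, we obtain a total cost of $\tilde O(\ell r^3\delta^{-2}(M^{1+1/p}+N))$ without violations. Here $p$ is any fixed integer, and the required precision increases with $p$. The results concern query complexity: meta-training takes time exponential in $n$.

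## 1 Introduction

Tuning a physical system by experiment is expensive, and some experiments must never be run. Safe BO methods such as SafeOpt [2] and GoOSE [3] address both concerns through Gaussian process (GP) models of the objective and the constraint. A cautious prior makes them inspect much of the domain, while an overconfident one makes them unsafe. Rothfuss, Koenig, Rupenyan and Krause [1] proposed to learn the prior from earlier safe runs, by making it as sharp as calibration on those runs allows. Their method, SaMBO, works well on a real robot. They caution that it may be unsafe when data are scarce. They also doubt that it can escape the curse of dimensionality without structure such as a low-dimensional subspace.

This leaves a basic question: *given such structure, what can be learned from $n$ safe runs?* Suppose the tasks lie in an unknown $r$-dimensional space of functions on $M$ points. If past tasks were observed exactly and everywhere, a new task would lie in their span with probability at least $1-r/(n+1)$, by exchangeability. Safe logs do not permit this argument. They form a matrix whose entries are missing because of their values, and they need not identify the subspace. The subspace has about $rM$ parameters, so standard uniform convergence over whole tasks says nothing until $n$ exceeds $M$. In [1], $n\le40$ and $M=40000$.

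We show that safe logs help long before that point. Up to factors polynomial in $r$, $1/\delta$ and logarithms, **$n$ logs reduce the cost of a task from $M$ to $1+M/n$**.

- We learn a calibrated GP prior of this rank with no assumption on which points are logged (Theorem 1).
- With very precise measurements, this prior reproduces the run of any algorithm that reads randomly rounded values, using that algorithm's own logs (Theorem 2).
- With a Lipschitz bound and logs that cover the reachable set, it solves a new task safely. At the price of a path-length factor, safety holds even if the logs are misleading (Theorem 3).
- Each accelerated run can serve as a log for later ones. With sufficient precision, a sequence of tasks pays for the size of the domain little more than once (Theorem 4).
- No method improves on $M/n$ on grids of fixed dimension $d\ge2$ when $r\gtrsim\log M$, even if each log reveals its entire safe set exactly (Theorem 5).

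## 2 Related Work

**Safe BO.** The guarantees of [2, 3] require a correct kernel. Fiedler et al. [4] base safety on a Lipschitz constant and a noise bound alone, and our guard in Section 5.2 follows this idea. Tokmak et al. [5] obtain guarantees without a kernel, provided that whole functions can be sampled from the task distribution. SaMBO [1] and Li et al. [6] transfer GP models from related data. To our knowledge, no earlier result gives the query complexity as a function of the number of censored logs.

**Meta-Learning.** Guarantees for learned GP priors assume, for example, a design shared by all training tasks [7] or a known dictionary of kernels [8]. Ni and Kamgarpour [9] prove test-time safety in reinforcement learning after training in a simulator where violations are allowed. Lin and Moothedath [10] learn a shared representation for linear bandits under a conservative performance constraint. Lifelong subspace learning attains costs of the form $M+N$ by learning a few tasks in full [11, 12, 13]. A safety constraint forbids that step.

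**Matrix Completion.** Under arbitrary sampling distributions, known bounds control an average error over entries [14, 15]. Safe optimization needs every relevant entry of a new row to be correct. Entrywise bounds for data missing not at random [16] assume fully observed submatrices and a span condition. We assume neither.

**Techniques.** Our construction combines latent codes [17], sample compression with side information [18], selective linear regression [19, 20], two-level hashing [21] and Gaussian perturbations as in linear Thompson sampling [22]. Two steps are new, as far as we know. We search only over the codes of a few logs, so that the size of the search space does not grow with $M$. We then absorb the remaining errors, whose locations vary with the task, into one fixed kernel of low rank.

## 3 Problem Statement and Background

### 3.1 Problem Statement

The domain $\mathcal X$ is finite with $M\ge2$ points. A task has an objective $f:\mathcal X\to[-1,1]$ and a constraint $q:\mathcal X\to[-1,1]$. A point is *safe* if $q(x)\le0$. We want to minimize $f$ while measuring only safe points.

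A *measurement* at $x$ returns $\tilde f(x),\tilde q(x)\in[-1,1]$, which are within $\eta$ of $f(x),q(x)$. We regard $\tilde f$ and $\tilde q$ as part of the task. A *log* is a set $S\subseteq\mathcal X$ together with the measurements on $S$. The pairs (task, log) are i.i.d., but $S$ may depend on its task in any way. We see $n$ logs. The new task also has a log, the one that the logging procedure would have produced, which appears only in the analysis.

**Assumption 1 (Low rank).** There are unknown subspaces $V_f,V_q\subseteq\mathbb R^{\mathcal X}$ of dimension at most $r$ such that, almost surely, $f$ and $q$ are within $\eta$ of $V_f$ and $V_q$ in the maximum norm.

We know $r$ and $\eta$. The tasks need not be Gaussian or smooth in $x$. For example, suppose that they depend on a fixed number $s$ of hidden parameters in a cube, such as load and friction. If the dependence is analytic and uniformly bounded on a fixed complex neighborhood, then polynomial approximation gives $r=O(\log^s(1/\eta))$.

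If single queries have independent $\varsigma$-sub-Gaussian noise, we form a measurement by averaging $\lceil2\varsigma^2\eta^{-2}\ln(4U/\zeta)\rceil$ queries and clipping to $[-1,1]$. Then $U$ measurements are all accurate except with probability $\zeta$. Every guarantee below, including safety, carries over with this extra failure probability.

### 3.2 Gaussian Process Models and Notation

We write $\|z\|_A=(z^\top Az)^{1/2}$ and $[K]=\{1,\dots,K\}$. For $\eta,\delta\in(0,1/2]$, fix an integer $\Lambda\ge4\log_2(2Mr/(\eta\delta))$, by default the smallest one. Note that $\Lambda\ge16$. Set

$$
\tau=45\sqrt r\Lambda^2\eta,\qquad \beta=7\sqrt r\Lambda^2,\qquad \kappa=320r\Lambda^4,\qquad T_n=10r\Lambda^4\Big(1+\frac{32r^2\Lambda^2M}{\delta^2n}\Big).
$$

Then $(\beta+2)\tau\le\kappa\eta$. The notation $\tilde O$ hides logarithmic factors. Given a kernel, $\mu_t$ and $\sigma_t$ denote the posterior mean and standard deviation after $t$ observations, for the zero-mean GP with likelihood variance $\tau^2$.

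## 4 Choosing the Kernel from Censored Logs

We treat $f$ and $q$ separately. In this section the data are triples $(h,S,y)$ with $h:\mathcal X\to[-1,1]$ and $y:S\to[-1,1]$, of which the learner sees $(S,y)$. Fix a subspace $V$ of dimension at most $r$. A triple is *good* if $h$ is within $\eta$ of $V$ and $|y-h|\le\eta$ on $S$. We allow a triple to be bad with probability at most $\alpha$.

### 4.1 Assessing a kernel: Calibration and sharpness on a whole log

SaMBO averages calibration and sharpness over logged points. An optimizer can seek out the rare points where a model is wrong, so we use uniform versions of both notions.

Call a sequence $x_1,\dots,x_t$ *informative* if $\sigma_{s-1}(x_s)>\tau$ for all $s\le t$. A kernel is **$T$-sharp** if its rank and the length of every informative sequence are at most $T$. It is **calibrated for $(h,S)$** if

$$
|h(x)-\mu_t(x)|\le\beta\sigma_t(x)+2\tau\qquad\text{for all }x\in S,
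$$

for every informative sequence in $S$, including the empty one, and all observations within $\eta$ of $h$.

### 4.2 Choosing a good kernel via code search

A good log has the form $y(x)\approx\langle\theta,\phi(x)\rangle$, with an unknown *code* $\theta\in\mathbb R^r$ and unknown features $\phi(x)\in\mathbb R^r$. We guess the codes of the first $m$ logs, called *anchors*, and estimate the features from them. The other logs test the guess. Set

$$
m=\Big\lfloor\frac{\delta n}{8r\Lambda}\Big\rfloor,\qquad K=\Big\lceil\frac{4r\Lambda M}{\delta(m+1)}\Big\rceil,\qquad \Theta=\tfrac\eta r\mathbb Z^r\cap[-2,2]^r .
$$

**Regression at each point.** Fix a guess $\vartheta=(\theta_1,\dots,\theta_m)\in\Theta^m$. For each $x$, start with $A_x=(\eta^2/r)I$ and $I_x=\emptyset$. For $i=1,\dots,m$, if $x\in S_i$ and $\|\theta_i\|_{A_x^{-1}}>1$, add $i$ to $I_x$ and add $\theta_i\theta_i^\top$ to $A_x$. At the end, put

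$$
\hat\phi(x)=A_x^{-1}\sum_{i\in I_x}y_i(x)\theta_i .
$$

**Random features.** Draw the following independently, once for all guesses:

- a uniformly random map $b:\mathcal X\to[K]$, whose fibers we call *buckets*;
- uniformly random maps $c_1,\dots,c_\Lambda:\mathcal X\to[4\Lambda^2]$;
- standard Gaussian vectors $g_1,\dots,g_\Lambda\in\mathbb R^r$, each reset to zero if its squared norm exceeds $16r$.

With $\mathbf e_c$ the standard basis of $\mathbb R^{4\Lambda^2}$, define

$$
\Psi(x)=\sqrt{8r}\,\Big(\hat\phi(x),\ \big(\mathbf e_{c_j(x)}\otimes A_x^{-1/2}g_j\big)_{j\le\Lambda}\Big),\qquad
k_\vartheta(x,x')=\mathbf 1\{b(x)=b(x')\}\,\langle\Psi(x),\Psi(x')\rangle .
$$

We say that $k_\vartheta$ *fits* a log $(S,y)$ if each bucket has a vector $w$ with $\|w\|\le1$ such that $|y(x)-\langle w,\Psi(x)\rangle|\le\tau$ for all $x\in S$ in that bucket. This is a convex feasibility condition.

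> **Algorithm 1: CodeSearch**
>
> **Input:** logs $(S_i,y_i)_{i\le n}$ and parameters $r,\eta,\delta,\Lambda$.
> 1. Draw $b$, $(c_j)$ and $(g_j)$.
> 2. For each $\vartheta\in\Theta^m$, build $k_\vartheta$ from logs $1,\dots,m$.
> 3. Let $Z_\vartheta$ count the logs $i>m$ that $k_\vartheta$ does not fit.
>
> **Return:** $\hat k=k_{\hat\vartheta}$, where $\hat\vartheta$ minimizes $Z_\vartheta$.

**Lemma 1.** *Let $\tau\le1$. There is a guess $\vartheta^*$, depending only on $V$ and the anchor triples, such that $k_{\vartheta^*}$ fits the log of an independent triple with probability at least $1-\alpha-0.26\delta$.*

The reason is as follows. Under the correct guess, $\langle\theta,\hat\phi(x)\rangle$ predicts a new log well except at its *novel* points, where $\|\theta\|_{A_x^{-1}}>1$. There are typically $\tilde O(rM/(m+1))$ of them, so each bucket holds only a few. Their locations change with the task, and giving every potentially novel point its own variance could require rank $M$. However, $\langle\theta,A_x^{-1/2}g_j\rangle$ is linear in $\theta$ and has typical size $\|\theta\|_{A_x^{-1}}$. It is therefore large where this particular task needs a correction, and small elsewhere on its log. The maps $c_j$ let us adjust the corrections separately.

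**Theorem 1 (A prior from censored logs).** *Let $\tau\le1$.*

1. *For every input, the kernel returned by Algorithm 1 is $T_n$-sharp, where $T_n=\tilde O(r+r^3M/(\delta^2n))$.*
2. *Suppose that the $n$ training triples and a new triple $(h,S,y)$ are i.i.d. and each is good with probability at least $1-\alpha$. Then $\hat k$ is calibrated for $(h,S)$ with probability at least $1-3\alpha-\delta$.*

Here and below, probabilities are over the training logs, the new task and the algorithm's randomness. Both results are proved in Appendix A.

## 5 Safe BO with the Learned Priors

Fix a tolerance $\epsilon\in(0,1/2]$ with $\kappa\eta\le\epsilon/2$. We run Algorithm 1 for $f$ and for $q$, and access the new task through the following routine.

> **Eval$(x)$.** For each $h\in\{f,q\}$: if the GP of $h$ has standard deviation above $\tau$ at $x$, measure at $x$, update that GP and return the measurement. Otherwise return its posterior mean, clipped to $[-1,1]$.

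Each GP is updated along an informative sequence. Hence any number of calls costs at most $2T_n$ measurements. If both kernels are calibrated on $S$, every answer has error at most $\kappa\eta$ for as long as all calls lie in $S$. The proofs for this section are in Appendix B.

### 5.1 Accelerating a given algorithm

An algorithm *reads rounded values* if it sees each measured number $y$ only through $\epsilon\lfloor(y+u)/\epsilon\rfloor$, with a fresh uniform $u\in[0,\epsilon)$. Its log keeps the unrounded numbers. Random rounding is a standard way to make runs replicable [24]. It changes each value by less than $\epsilon$ and can be placed in front of SafeOpt or GoOSE.

**Theorem 2.** *Under Assumption 1, suppose that the logs come from an algorithm $\mathcal A$ that reads rounded values and makes at most $T_0$ measurements. On the new task, run $\mathcal A$ with Eval in place of measurements. This costs at most $2T_n$ measurements. With probability at least $1-2\delta-4T_0\kappa\eta/\epsilon$, the requested points and the output are exactly those of the ordinary run with the same random choices.*

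On this event, we measure only points that $\mathcal A$ would have measured, so we inherit its safety and the quality of its solution. The theorem is useful when $\eta\ll\epsilon/(\kappa T_0)$. For noiseless tasks of exact rank $r$, choosing such an $\eta$ costs only logarithmic factors. The next result needs much less precision.

### 5.2 Optimizing over the reachable set

**Assumption 2 (Conservative knowledge).** We know a seed $x_0$ with $q(x_0)\le0$, and a graph on $\mathcal X$ such that $|q(x)-q(x')|\le\epsilon$ for neighbors.

For an $L$-Lipschitz constraint on $[0,1]^d$, take a grid of spacing $\epsilon/L$, so that $M\approx(L/\epsilon)^d$.

Fix a path length $\ell\ge1$. The *reachable set* $R_a$ consists of the endpoints of paths from $x_0$ with at most $\ell$ edges on which every vertex, except possibly the last, has $q\le-a$. For $a\ge\epsilon$, all points of $R_a$ are safe. Taking $\ell=M$ removes the restriction on length. To *solve* a task means to return a safe point $\hat x$ with

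$$
f(\hat x)\le\min_{x\in R_{3\epsilon}}f(x)+\epsilon .
$$

> **Algorithm 2: Explore$(a,\rho)$**
> 1. Run breadth-first search from $x_0$. At each discovered point, obtain $(\hat f(x),\hat q(x))$ from Eval.
> 2. Expand $x$ if and only if its depth is less than $\ell$ and $\hat q(x)\le-a-\rho$.
>
> **Return:** the discovered set $\hat S$, the values $\hat f,\hat q$ on it, and $\hat x\in\arg\min_{\hat S}\hat f$.
>
> **Optional guard.** Before Eval measures a point, and before $\hat x$ is returned, measure that point's proper ancestors in the search tree, starting from $x_0$. If a reading of $q$ exceeds $-\epsilon-\eta$, stop at once and return $x_0$ with an empty log. These readings are not added to the GPs.

The *baseline* is Explore$(\epsilon,\eta)$ with a direct measurement at every discovered point. It is safe, costs at most $M$ measurements and produces a log with $S\supseteq R_{2\epsilon}$.

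**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $\kappa\eta\le\epsilon/2$, and $S\supseteq R_{2\epsilon}$ almost surely.*

1. *Explore$(2\epsilon,\kappa\eta)$ makes at most $2T_n$ measurements. With probability at least $1-2\delta$, all of them are safe and the task is solved.*
2. *With the guard, it makes at most $(\ell+1)(2T_n+1)$ measurements and still solves the task with probability at least $1-2\delta$. Its measurements and output are safe on every task that satisfies Assumption 2, whatever the logs are.*

Thus, with the guard, scarce or unrepresentative logs cannot cause a violation. With sub-Gaussian noise and $\eta$ of order $\epsilon/\kappa$, part 1 uses $\tilde O(T_n(1+r^2\varsigma^2/\epsilon^2))$ single queries.

### 5.3 A sequence of tasks

The output $(\hat S,\hat f,\hat q)$ is itself a log, although most of its entries may be predictions. Theorem 1 tolerates approximate and occasionally wrong logs, so we can train on these outputs.

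**Theorem 4.** *Fix an integer $p\ge1$, and define $\Lambda$ and $\kappa$ with $\delta/7^p$ in place of $\delta$. Suppose that i.i.d. tasks satisfy Assumptions 1 and 2 and that $\kappa^p\eta\le\epsilon/4$. There is an algorithm that starts without logs, never measures or returns an unsafe point, and solves each task with probability at least $1-\delta$. On the first $N$ tasks it makes*

$$
O\big(49^p\,\ell\,r^3\Lambda^6\delta^{-2}\,(pM^{1+1/p}+N)\big)
$$

*measurements in total.*

Running the baseline on every task can cost $NM$. On the Lipschitz grid, paths of bounded Euclidean length have $\ell=O(L/\epsilon)$. The term exponential in $d$ is then no longer multiplied by $N$.

## 6 The Limits of Learning from Safe Logs

**Theorem 5.** *Let $\mathcal X=\{0,\dots,W-1\}^d$ be the nearest-neighbor grid with $d\ge2$ and seed $0$. Let $\ell\ge dW$, $\epsilon\le1/16$, $n\ge1$ and $r\ge16\ln M+2$, and suppose that $Q:=\min\{M,rM/n\}\ge600^d$.*

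*Consider an algorithm that receives $n$ logs, each showing $f$ and $q$ exactly on the whole set $\{q\le0\}$. It then makes at most $T$ queries, safe or not, with Gaussian noise of variance $\varsigma^2\ge0$. Suppose that it solves the new task with probability at least $3/4$ for every task distribution that satisfies Assumption 1 with zero error and Assumption 2. Then*

$$
T\ \ge\ \frac{Q}{9\cdot48^d}\,\max\{1,\varsigma^2/\epsilon^2\}.
$$

The proof is in Appendix C. For fixed $d$ and $\delta$, and in this range of parameters, Theorems 3(1) and 5 match in $M$, $n$ and $\varsigma/\epsilon$ up to powers of $r$ and logarithms. In particular, an unknown low-dimensional subspace does not remove the curse of dimensionality: the product $nT$ must be exponential in $d$. Theorem 4 shows that this cost can be shared among tasks.

## 7 Summary and Discussion of Limitations

For low-rank task families, $n$ safe logs yield a calibrated prior whose complexity scales as $1+M/n$, and the factor $M/n$ cannot be improved.

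Several limitations remain. Algorithm 1 enumerates up to $e^{\delta n/8}$ guesses, and we do not know a polynomial-time substitute. Deployment, in contrast, is ordinary GP regression. Our constants are too large to certify experiments of the size of those in [1], and we do not claim that the powers of $r$ and $\delta$ or the factor $\ell$ are optimal. Measurement and approximation errors must be smaller than the tolerance by a factor $\tilde O(r)$ in Theorem 3, and by more in Theorems 2 and 4. Finally, safety without the guard is a statement about a random task, while safety with the guard relies on Assumption 2.

## Appendix A: Code Search

### A.1 Ridge regression

We use two standard facts (cf. [20]).

**Lemma 2.** *Let $z_1,\dots,z_t\in\mathbb R^D$, $\lambda>0$ and $\Sigma_s=\lambda I+\sum_{i\le s}z_iz_i^\top$.*

*(a) If $y_i=\langle w,z_i\rangle+\xi_i$ and $\hat w=\Sigma_t^{-1}\sum_iy_iz_i$, then for every $z$,*
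$$
|\langle z,\hat w-w\rangle|\le\|z\|_{\Sigma_t^{-1}}\big(\lambda\|w\|^2+\|\xi\|^2\big)^{1/2}.
$$

*(b) If $B\ge8$, and $\|z_s\|^2\le B\lambda$ and $\|z_s\|_{\Sigma_{s-1}^{-1}}>1$ for all $s$, then $t\le2D\log_2B$.*

*Proof.* (a) With $a=\Sigma_t^{-1}z$, we have $\langle z,\hat w-w\rangle=\sum_i\xi_i\langle a,z_i\rangle-\lambda\langle a,w\rangle$. Apply Cauchy–Schwarz and use $\sum_i\langle a,z_i\rangle^2+\lambda\|a\|^2=\|z\|^2_{\Sigma_t^{-1}}$.

(b) Each step at least doubles the determinant. Put $u=t/D$. Bounding the determinant by the trace gives $2^u\le1+uB\le(1+u)B$. If $u\ge6$, then $1+u\le2^{u/2}$, so $u\le2\log_2B$. Otherwise $u<6\le2\log_2B$. ∎

Codes in $\Theta$ have squared norm at most $4r$. Applying (b) with $\lambda=\eta^2/r$ and $B=4r^2/\eta^2$ gives, for every guess and any number of anchors,

$$
|I_x|\le4r\log_2(2r/\eta)\le r\Lambda. \tag{1}
$$

### A.2 Proof of Lemma 1

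**Step 1: Codes.** Write a basis of $V$ as the columns of a matrix, and choose $\dim V$ rows $x_1,x_2,\dots$ that maximize the absolute determinant (a barycentric spanner [23]). By Cramer's rule, there are $\phi_j(x)\in[-1,1]$ with $v(x)=\sum_jv(x_j)\phi_j(x)$ for all $v\in V$. Pad $\phi(x)$ with zeros to length $r$.

For a good triple, take $v\in V$ within $\eta$ of $h$, and round each $v(x_j)\in[-2,2]$ toward zero to a multiple of $\eta/r$. This gives $\theta\in\Theta$ with

$$
|y(x)-\langle\theta,\phi(x)\rangle|\le3\eta\qquad\text{for all }x\in S. \tag{2}
$$

The *code* of a good triple is the first element of $\Theta$, in a fixed order, that satisfies (2). The code of a bad triple is $0$. Let $\vartheta^*$ consist of the codes of the anchors. A zero code never enters $I_x$, so every anchor in $I_x$ satisfies (2).

Let $(h,S,y)$ be the independent triple and $\theta$ its code. Put

$$
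s(x)=\|\theta\|_{A_x^{-1}},\qquad \mathcal N=\{x\in S:s(x)>1\}.
$$

**Step 2: Few points are novel.** Fix $x$. Let $\pi_i$ be the probability that $x\in\mathcal N$ when only the first $i$ anchors are used. The matrix $A_x$ increases with $i$, so $\pi_0\ge\dots\ge\pi_m$. Now process the new triple as anchor $m+1$. The triples are i.i.d., so anchor $i+1$ enters $I_x$ with probability $\pi_i$. By (1), $\sum_{i=0}^m\pi_i\le r\Lambda$, and hence $\pi_m\le r\Lambda/(m+1)$. Summing over $x$ and applying Markov's inequality yields

$$
\mathbb P(|\mathcal N|>K)\le\delta/4 .
$$

From now on, condition on the anchors and on a good new triple with $|\mathcal N|\le K$. Only $b$, $(c_j)$ and $(g_j)$ remain random.

**Step 3: Residuals.** For $x\in S$, let $\Delta(x)=y(x)-\langle\theta,\hat\phi(x)\rangle$. By Lemma 2(a), (1), (2) and $\|\phi(x)\|^2\le r$,

$$
|\Delta(x)|\le3\eta+\eta\sqrt{1+9r\Lambda}\;s(x)\le\tau_0\max\{1,s(x)\},\qquad\tau_0:=5\eta\sqrt{r\Lambda}. \tag{3}
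$$

Note that $\tau=9\Lambda^{3/2}\tau_0$.

**Step 4: Isolating the novel points.** Some bucket contains $\Lambda$ or more points of $\mathcal N$ with probability at most

$$
K\binom{|\mathcal N|}{\Lambda}K^{-\Lambda}\le\frac{|\mathcal N|}{\Lambda!}\le M2^{-\Lambda}.
$$

Fix $b$ for which this does not happen, and consider a nonempty bucket with novel points $\mathcal N'$. Put $\psi_j(x)=\langle\theta,A_x^{-1/2}g_j\rangle$, using $g_j$ before any reset. This is a centered Gaussian with standard deviation $s(x)$. Call $j$ *suitable* for the bucket if all four conditions in the table hold.

| Condition | Failure probability at most |
|---|---|
| $c_j$ is injective on $\mathcal N'$ | $\binom\Lambda2/(4\Lambda^2)\le1/8$ |
| $g_j$ is not reset | $1/16$, by Markov's inequality |
| $\lvert\psi_j(x)\rvert\ge s(x)/(8\Lambda)$ on $\mathcal N'$ | $\Lambda\cdot\frac1{8\Lambda}=1/8$ |
| $\lvert\psi_j(x)\rvert\le\sqrt\Lambda\,s(x)$ on $\mathcal X$ | $2Me^{-\Lambda/2}\le1/8$ |

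The third bound holds because the standard Gaussian density is below $1/2$. Each $j$ is thus suitable with probability at least $1/2$, independently over $j$. There are at most $M$ nonempty buckets, so all of them have a suitable index except with probability $M2^{-\Lambda}$. The two failure probabilities of this step sum to $2M2^{-\Lambda}\le\delta/100$.

**Step 5: Absorbing the residuals.** Take a bucket and a suitable $j$. Define $u\in\mathbb R^{4\Lambda^2}$ by $u_{c_j(x)}=\Delta(x)/\psi_j(x)$ for $x\in\mathcal N'$, with all other entries zero. By (3), $\|u\|_\infty\le8\Lambda\tau_0$, so $\|u\|\le8\Lambda^{3/2}\tau_0\le\tau\le1$.

Let $w$ have first block $\theta/\sqrt{8r}$, block $(u\otimes\theta)/\sqrt{8r}$ at index $j$, and zeros elsewhere. Then $\|w\|^2\le4r(1+\|u\|^2)/(8r)\le1$, and

$$
\langle w,\Psi(x)\rangle=\langle\theta,\hat\phi(x)\rangle+u_{c_j(x)}\psi_j(x).
$$

On $\mathcal N'$, this equals $y(x)$. At any other point of $S$ in the bucket, $s(x)\le1$, so it differs from $y(x)$ by at most $\tau_0+8\Lambda\tau_0\sqrt\Lambda\le\tau$. Hence the kernel fits the log. The total failure probability is at most $\alpha+\delta/4+\delta/100$. ∎

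### A.3 Proof of Theorem 1

**Sharpness.** The feature vector $\Psi$ has dimension $D=r(1+4\Lambda^3)\le5r\Lambda^3$. For any guess, Lemma 2(a) with $w=0$ and (1) give $\|\hat\phi(x)\|^2\le r^2\Lambda/\eta^2$. Also $\|A_x^{-1/2}g_j\|^2\le16r^2/\eta^2$. Therefore

$$
\|\Psi(x)\|^2\le136\,r^3\Lambda/\eta^2\le(r^2/\eta^4)\,\tau^2 .
$$

Different buckets are independent under the GP. Within a bucket, $\mu_t$ is ridge regression on $\Psi$ with $\lambda=\tau^2$. Moreover, $\sigma_t(x)=\tau\|\Psi(x)\|_{\Sigma^{-1}}$, where $\Sigma$ is the matrix of Lemma 2 for the observations in that bucket. By Lemma 2(b), an informative sequence has at most

$$
2D\log_2(r^2/\eta^4)\le2D\Lambda\le\Gamma:=10r\Lambda^4
$$

terms in each bucket. Its length, and the rank of the kernel, are thus at most $K\Gamma$. Since $m+1>\delta n/(8r\Lambda)$, we have $K\Gamma\le T_n$.

**The selected kernel fits a new log.** Condition on the anchor triples and on $b,(c_j),(g_j)$. Let $p_\vartheta$ be the conditional probability that $k_\vartheta$ does not fit an independent log. Then $Z_\vartheta$ is binomial with parameters $n'=n-m\ge n/2$ and $p_\vartheta$, so

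$$
\mathbb E\,2^{-Z_\vartheta}=(1-p_\vartheta/2)^{n'}\le e^{-n'p_\vartheta/2}.
$$

Summing over guesses gives $\mathbb E\exp(n'p_{\hat\vartheta}/2-Z_{\hat\vartheta}\ln2)\le|\Theta|^m$. By Jensen's inequality and $Z_{\hat\vartheta}\le Z_{\vartheta^*}$,

$$
\mathbb E\,p_{\hat\vartheta}\le(2\ln2)\,p_{\vartheta^*}+\frac{2m\ln|\Theta|}{n'} .
$$

We have $\ln|\Theta|\le r\ln(1+4r/\eta)\le r\Lambda$, so the last term is at most $\delta/2$. Now remove the conditioning and apply Lemma 1. The kernel $\hat k$ fails to fit the new log with probability at most $1.39(\alpha+0.26\delta)+\delta/2\le2\alpha+\delta$.

**Calibration.** With probability at least $1-3\alpha-\delta$, the new triple is good and $\hat k$ fits its log. Fix $x\in S$, and let $w$ be the fitting vector of its bucket. On the points of $S$ in that bucket, $\langle w,\Psi\rangle$ is within $\tau+\eta$ of $h$, and hence within $2\tau$ of every admissible observation. An informative sequence has at most $\Gamma$ observations there. Lemma 2(a) gives

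$$
|\mu_t(x)-\langle w,\Psi(x)\rangle|\le\frac{\sigma_t(x)}\tau\sqrt{\tau^2+4\tau^2\Gamma}\le\beta\sigma_t(x).
$$

Adding $\tau+\eta\le2\tau$ proves the claim. This last argument is deterministic, so it covers all informative sequences in $S$ at once. ∎

## Appendix B: Safe Bayesian Optimization Algorithms

### B.1 Proof of Theorem 2

Couple the two runs through the same random choices, and let $S$ be the log of the ordinary run. By Theorem 1 with $\alpha=0$, both kernels are calibrated on $S$ except with probability $2\delta$.

Consider the first rounded value at which the runs differ, if there is one. Up to that moment they have requested the same points, all of which lie in $S$. On the calibration event, the two numbers being rounded therefore differ by at most $(\kappa+1)\eta\le2\kappa\eta$.

We bound the probability of a first disagreement between such close numbers without conditioning on calibration. At each rounding, the offset is independent of the two numbers and of the past. It separates numbers at distance at most $2\kappa\eta$ with probability at most $2\kappa\eta/\epsilon$. A union bound over at most $2T_0$ roundings finishes the proof. ∎

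### B.2 Proof of Theorem 3

**Lemma 3.** *Suppose that Assumption 2 holds, $a\ge\epsilon\ge2\eta$, and the answers given to Explore$(a,\rho)$ have error at most $\rho$ for as long as all calls lie in $R_a$. Then the unguarded search satisfies*

$$
R_{a+2\rho}\subseteq\hat S\subseteq R_a,\qquad |\hat f-f|,\,|\hat q-q|\le\rho\ \text{ on }\hat S,\qquad f(\hat x)\le\min_{R_{a+2\rho}}f+2\rho. \tag{4}
$$

*If also $a\ge2\epsilon$, the guard does not stop the search.*

*Proof.* We argue by induction along the search. If all points discovered so far lie in $R_a$, the answers are accurate, so every expanded point has $q\le\hat q+\rho\le-a$. The tree path of any newly discovered point then shows that it lies in $R_a$.

Conversely, take a path that witnesses $x\in R_{a+2\rho}$. Suppose its $i$-th vertex is not the last and is discovered at depth at most $i<\ell$. This vertex has $\hat q\le-a-\rho$ and is expanded, so the next vertex is discovered at depth at most $i+1$. Hence $x\in\hat S$. The bound on $f(\hat x)$ follows from the accuracy of $\hat f$.

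Finally, if $a\ge2\epsilon$, every reading at an expanded point is at most $-2\epsilon+\eta\le-\epsilon-\eta$. ∎

The claims about the baseline follow by taking $a=\epsilon$ and $\rho=\eta$.

For Theorem 3, both kernels are calibrated on $S\supseteq R_{2\epsilon}$ with probability at least $1-2\delta$. On this event, Lemma 3 applies with $a=2\epsilon$ and $\rho=\kappa\eta\le\epsilon/2$. All discovered points are then safe and the task is solved, with or without the guard.

The guard is invoked at most $2T_n+1$ times and adds at most $\ell$ measurements each time. Its safety does not depend on the GPs. The seed is safe, and a reading of at most $-\epsilon-\eta$ implies $q\le-\epsilon$. By Assumption 2, the next vertex on the path is then safe. ∎

### B.3 Proof of Theorem 4

Let $G=\lceil M^{1/p}\rceil$ and $\delta'=\delta/7^p$. Define

$$
\eta_s=\kappa^s\eta,\qquad a_0=2\epsilon,\qquad a_s=a_{s-1}+2\eta_s .
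$$

Then $a_p\le2\epsilon+4\eta_p\le3\epsilon$.

**The algorithm.** Divide the tasks into epochs $0,\dots,p$. Epoch $s<p$ has $G^{s+1}$ tasks, and epoch $p$ contains all later tasks. Epoch $0$ uses the baseline.

At the start of epoch $s\ge1$, run Algorithm 1 for $f$ and $q$ on the $G^s$ output logs of epoch $s-1$, with parameters $r,\eta_{s-1},\delta',\Lambda$. The same $\Lambda$ is admissible because $\eta_{s-1}\ge\eta$, and the corresponding $\tau$ is at most $\eta_s\le1$. On each task of the epoch, run Explore$(a_{s-1},\eta_s)$ with the guard, whose threshold remains $-\epsilon-\eta$. Safety follows from B.2.

**Success probability.** Call a run of epoch $s$ *valid* if it is not stopped, it solves its task, and its output log contains $R_{a_s}$ and has error at most $\eta_s$. Let $\mathcal F_s$ be the history up to and including the training for epoch $s$. Let $\alpha_s$ be the probability, given $\mathcal F_s$, that a run of that epoch is invalid. By Lemma 3, $\alpha_0=0$.

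Given $\mathcal F_{s-1}$, the tasks of epoch $s-1$ with their output logs are i.i.d. Attach to a task of epoch $s$ the run that the procedure of epoch $s-1$ would have made on it. This produces one more independent copy. Valid runs give good triples at accuracy $\eta_{s-1}$.

Apply Theorem 1 to $f$ and to $q$. Except with conditional probability $2(3\alpha_{s-1}+\delta')+\alpha_{s-1}$, the attached run is valid and both kernels are calibrated on its log, which contains $R_{a_{s-1}}$. Lemma 3 with $\rho=\kappa\eta_{s-1}=\eta_s$ then shows that the actual run is valid, since $a_s\le3\epsilon$ and $2\eta_s\le\epsilon$. Hence

$$
\mathbb E\alpha_s\le7\,\mathbb E\alpha_{s-1}+2\delta',\qquad\text{so}\qquad\mathbb E\alpha_s\le\tfrac13(7^s-1)\delta'\le\delta .
$$

**Cost.** Epoch $0$ costs at most $GM$ measurements. A task of epoch $s\ge1$ costs

$$
O\Big(\ell r\Lambda^4+\frac{\ell r^3\Lambda^6M}{\delta'^2G^s}\Big).
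$$

The first terms sum to $O(\ell r\Lambda^4N)$. Over an epoch $s<p$, the second terms sum to $O(\ell r^3\Lambda^6GM/\delta'^2)$. In epoch $p$ we have $G^p\ge M$, so the second term is $O(\ell r^3\Lambda^6/\delta'^2)$ per task. The bound follows from $G\le2M^{1/p}$. ∎

## Appendix C: Proof of the Lower Bound

We divide the grid into rooms. Each task can use one room, and we hide its optimum there.

**Rooms.** Let $J=\lceil(4n/r)^{1/d}\rceil$ and $w=\lfloor(W-1)/J\rfloor$. Since $J^d\le2^d\max\{1,4n/r\}$ and $d\ge2$,

$$
(W/J)^d\ge Q/4^d\ge150^d .
$$

Thus $w\ge W/(2J)\ge75$.

The *corridor* $C$ consists of the points with a coordinate that is divisible by $w$ or exceeds $Jw$. Its complement consists of $J^d$ cubes, the *rooms*, no two of which are adjacent. The *core* of a room is the cube of points at graph distance at least $16$ from $C$. It has side $w-31$. In each core, fix

$$
H=\lfloor(w-31)/3\rfloor^d\ge(w/6)^d\ge\max\{144,\ Q/48^d\}
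$$

*sites* whose balls of radius one are disjoint and lie in the core.

**Constraints.** Assign binary words of length $\lceil16\ln M\rceil$ to the rooms so that distinct rooms have normalized Hamming distance $\operatorname{ham}(j,j')\ge1/4$. Such words exist because, by Hoeffding's inequality, a random pair violates this with probability at most $M^{-2}$. For each room $j$, set $q_j=-3\epsilon$ on $C$, and

$$
q_j(x)=-3\epsilon+\epsilon\min\{\operatorname{dist}(x,C),16\}\operatorname{ham}(j,j')\qquad\text{for }x\text{ in room }j' .
$$

This function takes values in $[-1,1]$ and satisfies Assumption 2. It is affine in the word of $j$, so the $q_j$ span at most $\lceil16\ln M\rceil+1\le r$ dimensions. On the core of every room other than $j$, we have $q_j\ge\epsilon>0$.

Every point $x$ of room $j$ lies in $R_{3\epsilon}$. To reach it, follow the first axis from the origin to the hyperplane of the room's lower wall. Move within that hyperplane until the other coordinates agree with those of $x$, and then enter the room. This path has at most $dW$ edges, and $q_j=-3\epsilon$ along it.

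**Objectives.** For each $i\in[r]$ and each room $j$, draw an independent uniform site $z_{ij}$ in that room. Put

$$
f_i(x)=-\epsilon\sum_j\max\{0,\ 2-\|x-z_{ij}\|_1\}.
$$

Let the task be $(f_i,q_j)$ with $(i,j)$ uniform. For every choice of sites, this distribution satisfies Assumption 1 with zero error and Assumption 2. The algorithm therefore also succeeds with probability at least $3/4$ when the sites are random. To solve task $(i,j)$, it must return a point within distance one of $z_{ij}$.

**The logs usually miss the site.** The pair $(i,j)$ of the new task occurs among the training tasks with probability at most $n/(rJ^d)\le1/4$. Suppose that it does not, and condition on all task indices and all other sites. A log with another objective does not involve $z_{ij}$. A log with another room does not contain the core of room $j$. Hence the logs are now fixed, and $z_{ij}$ is still uniform over $H$ sites.

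**Finding the site.** We use a standard change of measure (cf. [25]). Let $P_z$ be the law of the interaction when $z_{ij}=z$. Let $P_0$ be its law when the term for room $j$ is removed from $f_i$. Let $\nu_z$ be the expected number of queries within distance one of $z$ under $P_0$, so that $\sum_z\nu_z\le T$.

Coupling the interactions until the first such query gives $\operatorname{TV}(P_0,P_z)\le\nu_z$. If $\varsigma>0$, the chain rule gives $\operatorname{KL}(P_0\|P_z)\le2\epsilon^2\nu_z/\varsigma^2$. Pinsker's inequality then gives $\operatorname{TV}(P_0,P_z)\le\epsilon\sqrt{\nu_z}/\varsigma$.

The events that the output lies within distance one of $z$ are disjoint for different sites. Averaging over $z$ and using Jensen's inequality, we obtain

$$
\frac34\le\frac14+\frac1H+\min\Big\{\frac TH,\ \frac\epsilon\varsigma\sqrt{\frac TH}\Big\},
$$

where the second term of the minimum is omitted if $\varsigma=0$. Since $H\ge144$, the minimum is at least $1/3$. Therefore $T\ge\frac H9\max\{1,\varsigma^2/\epsilon^2\}$, and $H\ge Q/48^d$ completes the proof of Theorem 5. ∎
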